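\documentclass[conference,a4paper]{IEEEtran}
\onecolumn
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\FI}{\mathcal J}
\newcommand{\wa}{\mathsf w}

\begin{document}
\title{Asymptotic Equivalence of Identification and Epsilon-Uniform Common Randomness over Arbitrary Channels for Sources with Memoryless Observation Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Alice observes an arbitrary finite-alphabet source, Bob observes it through a fixed discrete memoryless channel, and Alice can reach Bob over an arbitrary finite-alphabet channel. We show that an identification code with $2^{2^{nH}}$ messages and error probabilities $\lambda_1,\lambda_2$ yields a protocol that generates $nH$ bits of uniform common randomness (UCR) with error probability $\epsilon=\lambda_1+\lambda_2<1$, and conversely. Both conversions lose $o(1)$ in rate and error, and use an additional noiseless link of vanishing rate. Uniformity is measured by min-entropy, and Bob's identification tests may be randomized. Neither the source nor the communication channel needs to be stationary, ergodic or information stable. For i.i.d.\ sources and $\lambda_1,\lambda_2>0$ we remove the additional link. The correlation-assisted identification capacity then equals the $\epsilon$-UCR capacity, provided that the $\epsilon$-transmission capacity is positive and $\epsilon$ lies outside a countable set.
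\end{abstract}

\section{Introduction}

In identification (ID), introduced by Ahlswede and Dueck \cite{AD1}, the receiver Bob only tests whether Alice's message equals a message of his choice. The number of messages can then grow doubly exponentially in the block-length $n$. Much of the interest in common randomness (CR) comes from this task. Terminals that share $nH$ nearly uniform bits can use them as the seed of a hash function, and a few transmitted bits then suffice to identify about $2^{2^{nH}}$ messages \cite{AD2}. Ahlswede and Csisz\'ar \cite{AC} determined how much CR can be generated from an i.i.d.\ correlated source with one-way communication. This gives a lower bound on the correlation-assisted ID capacity.

Ezzine, Wiese, Deppe and Boche carried the theory of uniform common randomness (UCR) over to arbitrary channels. They obtained a general formula for vanishing error \cite{general}, and bounds for a fixed error probability $\epsilon$ that agree for all but countably many $\epsilon$ \cite{eps}. For slow fading channels they also applied CR generation to ID \cite{outage}. Such results say what ID can gain by way of CR. They leave open whether an ID code can make better use of the correlation without agreeing on any random variable. Winter \cite[Sec.~6]{winter} asked what a general correlation is worth for ID. No general principle answers this, since there are models in which the ID and CR capacities differ \cite{klein}, \cite[Sec.~2.4]{survey}.

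The closest converses concern channels without a correlated source. Han and Verd\'u \cite{HV} bounded the ID capacity by channel resolvability. Watanabe \cite{watanabe} proved an upper bound for arbitrary channels that depends on $\lambda_1+\lambda_2$, and showed that it is tight for vanishing $\lambda_2$. If resolvability is applied to source and channel together, it charges the full mutual information $I(X;Y)$ for the source. This is too much: for an i.i.d.\ source of full support, the CR capacity tends to zero with the channel rate, however large $I(X;Y)$ is.

We study the model of \cite{eps} and also allow Alice's source to be arbitrary. The only structure we keep, apart from finite alphabets, is that Bob sees the source through a fixed memoryless channel.

Our main contribution is that ID and UCR generation are asymptotically the same problem in this model. Up to a noiseless link of vanishing rate, the two tasks have the same optimal rate when $\epsilon=\lambda_1+\lambda_2$. The equivalence holds at every large block-length, uniformly over all sources and channels, and so it also applies where no capacity formula is known. An example shows that it fails for general observation noise. For i.i.d.\ sources no additional link is needed: both bounds of \cite{eps} hold for the ID capacity, the lower one provided that the channel supports a positive rate.

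The converse sorts the source sequences by the channel rate they need in order to yield UCR, and truncates the channel at that rate with Watanabe's minimax argument. The minimum distance method of Yatracos \cite{yatracos} lets one sample describe Bob's conditional distributions for all channel outputs at once. This step needs a covering estimate for memoryless channels, which we prove with the trace argument of Arora, Barak and Steurer \cite{ABS} and a decomposition of measures in the spirit of Austin \cite{austin} and Eldan \cite{eldan}.

\textit{Outline:} Section \ref{sec:model} gives the model and the results. Sections \ref{sec:direct} and \ref{sec:converse} prove the two directions of the equivalence, and Section \ref{sec:cover} proves the covering estimate. Section \ref{sec:iid} treats i.i.d.\ sources, and Section \ref{sec:concl} concludes. The decomposition is proved in the appendix.

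\textit{Notation:} We write $\log$ for the binary and $\ln$ for the natural logarithm, $h_2$ for the binary entropy and $a^+=\max\{a,0\}$. The $\ell_1$-norm of a signed measure is $\|\cdot\|$. The Hamming distance is $d_H$. For laws on sequences of length $n$, $\bar d$ is the minimum of $\EE[d_H]/n$ over all couplings. It is jointly convex and at most half the $\ell_1$-distance. The output measure of a channel $V$ with input measure $\mu$ is $\mu V$. A Markov chain is written $U-X-Y$. In the proofs we usually drop the index $n$ from sequences and channels.

\section{System Model, Definitions and Main Results}
\label{sec:model}

\subsection{System Model}

Let $V:\mc X\to\mc Y$ be a fixed channel with finite alphabets. Alice observes $X^n$ with an arbitrary law $P_n$ on $\mc X^n$. Bob observes the output $Y^n$ of the memoryless channel $V^n$ with input $X^n$. Taking $P_n=P_X^n$ gives the i.i.d.\ sources of \cite{AC,eps}.

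Alice sends an input $T$ over an arbitrary channel $W_n:\mc T_n\to\mc Z_n$, and Bob receives $Z$. Given $T$, the output $Z$ is independent of $(X^n,Y^n)$. The sets $\mc T_n$ and $\mc Z_n$ are finite, and $|\mc T_n|\le 2^{cn}$ for a constant $c$. We write $W_n^{+\delta}$ for $W_n$ in parallel with a noiseless link that carries one of $\lfloor 2^{n\delta}\rfloor$ messages.

Alice's actions are functions of $X^n$. Local randomness of any finite rate can be included by adding to $X^n$ a component that $V$ ignores.

\begin{definition}
An $(n,H,\epsilon)$ UCR protocol consists of a channel input $T=\Lambda(X^n)$ and random variables $K=\Phi(X^n)$ and $L=\Psi(Y^n,Z)$ with values in a finite set $\mc K\cup\{\bot\}$, such that
\[
\PP[K=k]\le 2^{-nH}\quad\text{for all }k\in\mc K,\qquad \PP[K=L\ne\bot]\ge 1-\epsilon .
\]
\end{definition}

This is the min-entropy form of uniformity, as in \cite{BM}. By merging values one can arrange that all but one of the probabilities $\PP[K=k]$ lie in $[2^{-nH-1},2^{-nH}]$. The symbol $\bot$ counts as an error. It is needed because a general source may, with positive probability, supply too little randomness.

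\begin{definition}
An $(n,H,\lambda_1,\lambda_2)$ ID code consists of encoders $\Lambda_i:\mc X^n\to\mc T_n$ and tests $D_i:\mc Y^n\times\mc Z_n\to[0,1]$ for $1\le i\le N$, where $\log\log N\ge nH$, such that
\[
\EE_i[D_i(Y^n,Z)]\ge1-\lambda_1,\qquad \EE_{i'}[D_i(Y^n,Z)]\le\lambda_2\quad(i'\ne i).
\]
Here $\EE_i$ refers to the input $T=\Lambda_i(X^n)$, and $D_i$ is the probability that Bob accepts $i$.
\end{definition}

\subsection{Achievable Rates and Capacities}

\begin{definition}
The ID capacity $C_{ID}(\lambda_1,\lambda_2)$ is the supremum of all $H\ge0$ such that $W_n$ has an $(n,H,\lambda_1,\lambda_2)$ ID code for all large $n$.

The capacities $C^+_{ID}(\lambda_1,\lambda_2)$ and $C^+_{UCR}(\epsilon)$ are the suprema of all $H\ge0$ such that, for every $\delta>0$ and all large $n$, the channel $W_n^{+\delta}$ has an $(n,H,\lambda_1+\delta,\lambda_2+\delta)$ ID code or an $(n,H,\epsilon+\delta)$ UCR protocol, respectively. An empty supremum is $0$.
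\end{definition}

We recall two known results. For a sequence $\boldsymbol T$ of input laws, let
\[
F_{\boldsymbol T}(R)=\limsup_{n\to\infty}\PP\Big[\frac1n\log\frac{W_n(Z|T)}{P_Z(Z)}\le R\Big],
\]
and put
\[
l(\epsilon)=\sup_{\boldsymbol T}\sup\{R:F_{\boldsymbol T}(R)<\epsilon\},\qquad
u(\epsilon)=\sup_{\boldsymbol T}\sup\{R:F_{\boldsymbol T}(R)\le\epsilon\}.
\]
Let $C_\epsilon$ be the supremum of the rates of transmission codes for $W_n$ whose maximal error probability is at most $\epsilon$ for all large $n$.

\begin{theorem}[\cite{VH}]
\label{thm:VH}
For $0<\epsilon<1$ we have $l(\epsilon)\le C_\epsilon\le u(\epsilon)$, and $l(\epsilon)=u(\epsilon)$ for all but countably many $\epsilon$.
\end{theorem}

For an i.i.d.\ source with generic pair $(X,Y)$, define
\[
\Gamma(R)=\max\{I(U;X):\ U-X-Y,\ I(U;X)-I(U;Y)\le R\}.
\]
This function is non-decreasing, concave and continuous on $[0,\infty)$.

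\begin{theorem}[\cite{AC}]
\label{thm:AC}
For an i.i.d.\ source and a noiseless link of rate $R>0$, Alice and Bob can generate $K=\Phi(X^n)$ and $L$ with values in a set $\mc K$ such that $\PP[K\ne L]\to0$ and both $\frac1nH(K)$ and $\frac1n\log|\mc K|$ tend to $\Gamma(R)$.
\end{theorem}

The main result of \cite{eps}, in which uniformity is measured by Shannon entropy, is that the $\epsilon$-UCR capacity of an i.i.d.\ source lies between $\Gamma(l(\epsilon))$ and $\Gamma(u(\epsilon))$. Our proofs do not use it.

\subsection{Main Results}

\begin{theorem}
\label{thm:main}
For every $0<\delta<1/2$ there is an $n_0=n_0(\delta,V,c)$ such that the following holds for all $n\ge n_0$, all $P_n$ and $W_n$, all $H\ge0$, and all $\lambda_1,\lambda_2\ge0$ with $\epsilon=\lambda_1+\lambda_2<1$.
\begin{enumerate}
\item[(a)] If $W_n$ has an $(n,H+\delta,\epsilon)$ UCR protocol, then $W_n^{+\delta}$ has an $(n,H,\lambda_1+\delta,\lambda_2+\delta)$ ID code.
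\item[(b)] If $W_n$ has an $(n,H+3\delta,\lambda_1,\lambda_2)$ ID code, then $W_n^{+4\delta}$ has an $(n,H,\epsilon+3\delta)$ UCR protocol.
\end{enumerate}
\end{theorem}

Part (a) is a variant of the hashing argument of \cite{AD2}. The substance of the theorem is part (b). Applying both parts to $W_n^{+\delta}$, with $c+1$ in place of $c$, and letting $\delta\to0$ gives the following.

\begin{corollary}
\label{cor}
For every $V$, every source $(P_n)$, every channel $(W_n)$ as above, and all $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2<1$,
\[
C^+_{ID}(\lambda_1,\lambda_2)=C^+_{UCR}(\lambda_1+\lambda_2).
\]
\end{corollary}

\begin{theorem}
\label{thm:iid}
Let the source be i.i.d., let $\lambda_1,\lambda_2>0$, and let $\epsilon=\lambda_1+\lambda_2<1$. Then
\[
C_{ID}(\lambda_1,\lambda_2)\le\Gamma(u(\epsilon)),\qquad\text{and}\qquad
C_{ID}(\lambda_1,\lambda_2)\ge\Gamma(l(\epsilon))\quad\text{if }l(\epsilon)>0 .
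\]
In particular, for $\epsilon$ outside a countable set and $C_\epsilon>0$,
\[
C_{ID}(\lambda_1,\lambda_2)=\max_{\substack{U-X-Y\\ I(U;X)-I(U;Y)\le C_{\epsilon}}}I(U;X),
\]
which is the value of the $\epsilon$-UCR capacity in \cite{eps}.
\end{theorem}

\begin{remark}
\label{rem}
Corollary \ref{cor} fails for a mixture of two memoryless observation channels. Let Alice observe two independent uniform $n$-bit strings. Bob observes one of them, chosen by a fair coin that only he sees. Let $W_n$ have constant output. Alice can send a hash value for each string, as in Section \ref{sec:direct}, so $C^+_{ID}\ge1$.

Now take an $(n,H,\epsilon)$ UCR protocol for $W_n^{+\delta}$. Let $a_{mk}$ and $b_{mk}$ be the probabilities that Bob's decoder, given the fixed link message $m$, returns $k$ on the first and on the second string. It is correct on both strings with probability at most
\[
\sum_{m,k}\min\{2^{-nH},a_{mk}b_{mk}\}\le2^{-nH/2}\sum_{m,k}\sqrt{a_{mk}b_{mk}}\le2^{n(\delta-H/2)}.
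\]
For $\delta<H/2$ the protocol therefore succeeds with probability at most $1/2+o(1)$. Hence $C^+_{UCR}(\epsilon)=0$ for $\epsilon<1/2$.
\end{remark}

\section{Proof of the Direct Part in Theorem \ref{thm:main}}
\label{sec:direct}

Take an $(n,H+\delta,\epsilon)$ protocol. Let $q=\lceil4/\delta\rceil$ and $N=\lceil2^{2^{nH}}\rceil$. Choose $f_0,\dots,f_N:\mc K\to\{1,\dots,q\}$ independently and uniformly. For $i\ne i'$, the sum
\[
\sum_{k\in\mc K}\PP[K=k]\,\one[f_i(k)=f_{i'}(k)]
\]
has mean at most $\delta/4$. By Hoeffding's inequality it exceeds $\delta/2$ with probability at most $\exp(-\delta^22^{n(H+\delta)}/8)$. Since $N^2\le2^{4\cdot2^{nH}}$, for large $n$ we can fix $f_1,\dots,f_N$ so that all these sums are at most $\delta/2$. We also fix $f_0$ so that
\[
\PP[K,L\in\mc K,\ K\ne L,\ f_0(K)=f_0(L)]\le\delta/4 .
\]

To send $i$, Alice runs the protocol and puts $(f_0(K),f_i(K))$ on the link, or $\bot$ if $K=\bot$. This takes $q^2+1\le2^{n\delta}$ messages. Bob declares an erasure if he receives $\bot$, if $L=\bot$, or if $f_0(L)\ne f_0(K)$. An erasure has probability at most $\epsilon$, and an undetected failure has probability at most $\delta/4$.

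After an erasure Bob accepts with probability $\lambda_2/\epsilon$, where $0/0=0$. Otherwise he accepts $i'$ exactly when $f_{i'}(L)$ equals the second received value. The two error probabilities are at most $\lambda_1+\delta/4$ and $\lambda_2+3\delta/4$. This proves part (a).

\section{Proof of the Converse Part in Theorem \ref{thm:main}}
\label{sec:converse}

For $E\ge0$ and a law $Q$ on $\mc Y^n$, let $\mc M(E,Q)$ be the set of laws $\mu$ on $\mc X^n$ that satisfy
\begin{equation}
\label{eq:exp}
\mu\{x:V(B|x)\ge1-\delta\}\le2^{-n\delta}Q(B)\quad\text{for all }B\subseteq\mc Y^n\text{ with }Q(B)\le2^{-nE}.
\end{equation}
This set is convex and compact. The following claim, proved in Section \ref{sec:cover}, is the only place where we use that $V$ is memoryless.

\begin{claim}
\label{claim}
Let $\alpha>0$ and $n\ge n_1(\alpha,\delta,V)$. For all $E\ge0$ and all $Q$, the set $\{\mu V:\mu\in\mc M(E,Q)\}$ is covered by at most $2^{2^{n(E+2\delta)}}$ balls of $\ell_1$-radius $\alpha$.
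\end{claim}

Fix an $(n,H+3\delta,\lambda_1,\lambda_2)$ ID code, and write $P=P_n$ and $P_Y=PV$. In this section, ``large $n$'' refers to a threshold that depends only on $\delta$, $V$ and $c$. As $\epsilon<1$, the encoders are distinct. Thus $\log N\le cn|\mc X|^n$, and $H\le\log|\mc X|+1$ for large $n$. The number
\[
j_0=\lceil H/\delta\rceil+1
\]
is therefore bounded in terms of $\delta$ and $|\mc X|$.

\subsection{Sorting the Source Sequences}

Let $\Omega_0=\{x:0<P(x)\le2^{-nH}\}$. A non-empty set $A\subseteq\Omega_0$ is a \emph{$j$-cell} if $P(A)\le2^{-nH}$ and there is a set $B\subseteq\mc Y^n$ with
\begin{equation}
\label{eq:cell}
V(B|x)\ge1-\delta\ \text{ for all }x\in A,\qquad P_Y(B)\le2^{nj\delta}P(A).
\end{equation}
Thus $B$ is an image of $A$ in the sense of \cite{CK}. Roughly, a channel rate of $j\delta$ suffices to tell Bob which $j$-cell has occurred.

For $j=1,\dots,j_0$ in turn, choose a maximal family of disjoint $j$-cells in $\Omega_{j-1}$. Let $\mc C_j$ be their union, and put $\Omega_j=\Omega_{j-1}\setminus\mc C_j$.

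\begin{lemma}
\label{lem:rest}
Let $n\delta\ge1$ and $1\le j\le j_0$. If $P_Y(B)\le2^{-n(H-(j-1)\delta)}$, then
\[
P\{x\in\Omega_j:V(B|x)\ge1-\delta\}\le2^{-nj\delta}P_Y(B).
\]
In particular, $P(\Omega_{j_0})\le2^{-n\delta}$.
\end{lemma}

\begin{proof}
Put $p=2^{-nj\delta}P_Y(B)\le2^{-nH}/2$, and suppose that the set on the left has mass greater than $p$. Then it has a non-empty subset $A$ with $p\le P(A)\le2^{-nH}$. Indeed, either a single point has mass at least $p$, or we add points until the mass first reaches $p$. This $A$ is a $j$-cell in $\Omega_j$, which contradicts maximality. For the last assertion take $j=j_0$ and $B=\mc Y^n$.
\end{proof}

\subsection{Truncating the Channel}

Following the idea of \cite{watanabe}, put $M_j=2^{n(j-3)\delta}$ and
\[
g_j=\min_Q\max_p\sum_{t,z}p(t)\big(W(z|t)-M_jQ(z)\big)^+,
\]
where $p$ and $Q$ are laws on $\mc T_n$ and $\mc Z_n$. The sum is continuous, linear in $p$ and convex in $Q$, so there is a saddle point $(p_j,Q_j)$. It satisfies
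\begin{align}
\sum_z\big(W(z|t)-M_jQ_j(z)\big)^+&\le g_j\quad\text{for every }t,\label{eq:sad1}\\
\sum_{t,z}p_j(t)W(z|t)\,\one[W(z|t)>M_jQ(z)]&\ge g_j\quad\text{for every }Q.\label{eq:sad2}
\end{align}
We compare both tasks with the number
\[
g=\sum_{j=1}^{j_0}P(\mc C_j)\,g_j\in[0,1].
\]

\begin{lemma}
\label{lem:protocol}
The channel $W^{+4\delta}$ has an $(n,H,1-g+\delta+2j_02^{-n\delta})$ UCR protocol.
\end{lemma}

\begin{proof}
Let $A_k$, $k\in\mc K$, be all the chosen cells, with levels $j(k)$ and sets $B_k$ as in \eqref{eq:cell}. Let $K=k$ on $A_k$, and $K=\bot$ outside the cells. Then $\PP[K=k]\le2^{-nH}$.

Independently for each $k$, draw a codeword $t_k\sim p_{j(k)}$ and an independent uniform link message $m_k$. Alice sends $(t_K,m_K)$, or fixed symbols if $K=\bot$. Let $\bar Q=j_0^{-1}\sum_jp_jW$. Given $(y,z,m)$, Bob looks for the indices $k$ with
\[
y\in B_k,\qquad m_k=m,\qquad W(z|t_k)>M_{j(k)}\bar Q(z).
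\]
He outputs such an index if it is unique, and $\bot$ otherwise.

Given $X$, the variable $Y$ is independent of the codebook and of $Z$. So by \eqref{eq:cell} and \eqref{eq:sad2}, with probability at least $(1-\delta)g$ we have $K\ne\bot$ and the index $K$ passes.

On the event $X\notin A_k$, the pair $(t_k,m_k)$ is independent of everything Bob observes. Since $p_jW\le j_0\bar Q$, Markov's inequality bounds the probability of the third condition by $j_0/M_{j(k)}$ for every $z$. Hence some wrong index passes with probability at most
\[
\sum_k2^{nj(k)\delta}P(A_k)\cdot2^{1-4n\delta}\cdot\frac{j_0}{M_{j(k)}}\le2j_02^{-n\delta}.
\]
Some codebook performs at least as well as the average.
\end{proof}

\subsection{Counting the Messages}

\begin{lemma}
\label{lem:count}
For large $n$ we have $1-\epsilon\le g+\delta+2^{-n\delta}$.
\end{lemma}

\begin{proof}
Let $\Pi_i$ be the law of $(Y,Z)$ under message $i$, and define
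\begin{align*}
\Pi_i^0(y,z)&=\sum_{x:\,P(x)>2^{-nH}}P(x)V(y|x)W(z|\Lambda_i(x)),\\
\Pi_i^j(y,z)&=\sum_{x\in\mc C_j}P(x)V(y|x)\min\{W(z|\Lambda_i(x)),M_jQ_j(z)\}\qquad(1\le j\le j_0).
\end{align*}
The measure $\Pi_i-\sum_{j\ge0}\Pi_i^j$ is non-negative. By Lemma \ref{lem:rest} and \eqref{eq:sad1}, its mass is at most $g+2^{-n\delta}$. Applying the test $D_i$ gives, for $i'\ne i$,
\begin{equation}
\label{eq:sep}
1-\epsilon\le g+2^{-n\delta}+\sum_{j=0}^{j_0}\|\Pi_i^j-\Pi_{i'}^j\|.
\end{equation}
Let $\alpha=\delta/(12j_0)$. We attach a record to each message, in such a way that equal records imply $\Pi_i^0=\Pi_{i'}^0$ and
\begin{equation}
\label{eq:close}
\|\Pi_i^j-\Pi_{i'}^j\|\le12\alpha\qquad(1\le j\le j_0).
\end{equation}
For $j=0$ we record $\Lambda_i$ on the at most $2^{nH}$ sequences concerned. For $j=1,2$ nothing is needed, because $\|\Pi_i^j\|\le M_j\le2^{-n\delta}$. Fix $j\ge3$, and put $E=H-(j-2)\delta\ge0$.

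\textit{1) A common net for all channel outputs.} For $z$ with $Q_j(z)>0$, let
\[
r_z(t)=\min\Big\{\frac{W(z|t)}{Q_j(z)},M_j\Big\},\qquad
\mu_{i,z}(x)=\one[x\in\mc C_j]\,P(x)\,r_z(\Lambda_i(x)).
\]
Put $\nu_{i,z}=\mu_{i,z}V$ and $w_i(z)=\|\mu_{i,z}\|\le M_j$. Then
\[
\Pi_i^j(y,z)=Q_j(z)\nu_{i,z}(y),\qquad\sum_zQ_j(z)w_i(z)\le1 .
\]
If $w_i(z)\ge\alpha$, the law $\mu_{i,z}/w_i(z)$ is supported on $\Omega_{j-1}$ and bounded by $(M_j/\alpha)P$. For large $n$ we have $(M_j/\alpha)2^{-n(j-1)\delta}\le2^{-n\delta}$. Lemma \ref{lem:rest} at level $j-1$ therefore shows that this law lies in $\mc M(E,P_Y)$.

Take the centers given by Claim \ref{claim} and multiply them by all multiples of $\alpha$ in $[0,M_j]$. Together with the zero measure, they form a set $\mc N$ that depends neither on $i$ nor on $z$. Every $\nu_{i,z}$ is within distance $\alpha(1+w_i(z))$ of $\mc N$. Let $\mc F$ consist of the sets $\{y:\nu(y)>\nu'(y)\}$ with $\nu,\nu'\in\mc N$. For large $n$,
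\[
\ln(2|\mc F|)\le2^{n(E+5\delta/2)}.
\]

\textit{2) One sample for all channel outputs.} Let $\ell=\lceil2^{n(H+2\delta)}\rceil$, and draw $\ell$ independent copies $(x_k,y_k)$ of the source block. Define
\[
\hat\nu_{i,z}(F)=\frac1\ell\sum_{k=1}^\ell\one[x_k\in\mc C_j]\,r_z(\Lambda_i(x_k))\,\one[y_k\in F],\qquad
\Delta_i(z)=\max_{F\in\mc F}|\hat\nu_{i,z}(F)-\nu_{i,z}(F)|.
\]
The summands have mean $\nu_{i,z}(F)$, lie in $[0,M_j]$, and have variance at most $M_jw_i(z)$. The maximal form of Bernstein's inequality \cite[Ch.~2]{BLM} gives
\[
\EE[\Delta_i(z)]\le\sqrt{2w_i(z)\theta}+\theta,\qquad\text{where }\theta=\frac{M_j\ln(2|\mc F|)}{\ell}\le2^{-n\delta/2}.
\]
By Jensen's inequality, for large $n$ each message $i$ has a sample with $\sum_zQ_j(z)\Delta_i(z)\le\alpha$. We record its $\ell$ triples $(\one[x_k\in\mc C_j],\Lambda_i(x_k),y_k)$. They determine $\hat\nu_{i,z}$ for every $z$.

\textit{3) Equal records.} Suppose that $i$ and $i'$ have the same record. Then $\nu_{i,z}$ and $\nu_{i',z}$ differ by at most $\Delta_i(z)+\Delta_{i'}(z)$ on each set in $\mc F$. Let $\nu$ and $\nu'$ be their nearest points in $\mc N$. With $F=\{\nu>\nu'\}$ and $F'=\{\nu'>\nu\}$ we have $\|\nu-\nu'\|=(\nu-\nu')(F)-(\nu-\nu')(F')$. The triangle inequality now yields
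\[
\|\nu_{i,z}-\nu_{i',z}\|\le2\alpha\big(2+w_i(z)+w_{i'}(z)\big)+2\Delta_i(z)+2\Delta_{i'}(z).
\]
Averaging with respect to $Q_j$ proves \eqref{eq:close}.

For large $n$, a complete record takes at most
\[
cn2^{nH}+j_0\ell\,(1+cn+n\log|\mc Y|)<2^{n(H+3\delta)}\le\log N
\]
bits. So two messages share a record, and \eqref{eq:sep} and \eqref{eq:close} prove the lemma.
\end{proof}

By Lemma \ref{lem:count}, the protocol of Lemma \ref{lem:protocol} has error probability at most $\epsilon+2\delta+(2j_0+1)2^{-n\delta}\le\epsilon+3\delta$ for large $n$. Given Claim \ref{claim}, this proves part (b).

\section{Proof of Claim \ref{claim}}
\label{sec:cover}

We first cover the output laws of a slightly better channel in the weak distance $\bar d$. The remaining noise then turns this into a cover in the $\ell_1$-norm. All thresholds on $n$ and all $o(1)$ terms in this section are uniform in $E$, $Q$ and $\mu\in\mc M=\mc M(E,Q)$.

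Let $\mc S$ be the disjoint union of $\mc X$ and $\mc Y$, and let $\varphi(r)=h_2(r)+r\log|\mc S|$. For $r\le1/2$, a Hamming ball of radius $rn$ in $\mc S^n$ has at most $2^{n\varphi(r)}$ points. Fix $0<\eta\le1/6$ with $\varphi(3\eta)\le\delta/2$, and put $\gamma=\eta^2$. We factor $V=V'V''$ through $\mc S$ by setting, for letters $x\in\mc X$ and $y\in\mc Y$,
\[
V'(x|x)=\eta,\quad V'(y|x)=(1-\eta)V(y|x),\qquad V''(y|x)=V(y|x),\quad V''(y|y)=1 .
\]
This gives a Markov chain $X-S-Y$ of sequences. Given $X$, the sequence $S$ is $Y$ with each letter erased independently with probability $\eta$.

For any two laws $\sigma,\sigma'$, the negative part of $\log(\sigma/\sigma')$ has $\sigma$-mean at most $1$. Hence
\begin{equation}
\label{eq:markov}
\sigma\{\log(\sigma/\sigma')>a\}\le\frac{D(\sigma\|\sigma')+1}{a}\qquad(a>0).
\end{equation}

\begin{lemma}
\label{lem:robust}
Let $n$ be large, $\mu\in\mc M$ and $\sigma=\mu V'$. There is a set $\mc G\subseteq\mc S^n$ with $\sigma(\mc G^c)\le2^{1-n\delta/4}$ and $\sigma(s)\ge(2|\mc S|)^{-n}$ on $\mc G$, such that
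\begin{equation}
\label{eq:robust}
\mu\{x:V'(B|x)\ge2^{-n\gamma}\}\le2^{-n\delta/4}\sigma(B)\quad\text{for all }B\subseteq\mc G\text{ with }\sigma(B)\le2^{-n(E+\delta)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Q'$ be the law of a uniform point of the Hamming ball in $\mc S^n$ of radius $3\eta n$ whose center is drawn from $Q$. Let $\mc G$ be the set of $s$ with $\sigma(s)\ge(2|\mc S|)^{-n}$ and $\sigma(s)\ge2^{-n\delta/4}Q'(s)$. Then $\sigma(\mc G^c)\le2^{-n}+2^{-n\delta/4}$.

For $B$ as in \eqref{eq:robust}, put $B^+=\{y\in\mc Y^n:d_H(y,B)\le3\eta n\}$. Then
\[
Q(B^+)\le2^{n\delta/2}Q'(B)\le2^{3n\delta/4}\sigma(B)\le2^{-nE}.
\]
Suppose that $V'(B|x)\ge2^{-n\gamma}$, and condition on $X=x$. The bounded differences inequality gives $\EE[d_H(S,B)]\le n\sqrt{\gamma\ln2/2}\le0.6\,\eta n$. By the same inequality, $d_H(S,B)\le\eta n$ and $d_H(S,Y)\le2\eta n$ except with exponentially small probability. So $V(B^+|x)\ge1-\delta$, and \eqref{eq:exp} applied to $B^+$ gives \eqref{eq:robust}.
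\end{proof}

\begin{lemma}
\label{lem:coarse}
For every $\theta>0$ and large $n$, the set $\{\mu V':\mu\in\mc M\}$ is covered by at most $2^{2^{n(E+3\delta/2)}}$ balls of $\bar d$-radius $\theta$.
\end{lemma}

\begin{proof}
Choose $\zeta>0$ with $\zeta+2\zeta/\gamma<\theta$. Lemma \ref{lem:decomp} in the appendix provides a family $\mc R_n$ of at most $2^{n^d}$ laws, which does not depend on $\mu$. For $X\sim\mu\in\mc M$, it also provides a variable $U$ with $U-S-X$ and laws $R_u\in\mc R_n$ such that
\[
\EE[\bar d(P_{S|U},R_U)]\le\zeta,\qquad I(U;S|X)\le\zeta n .
\]
Let $\sigma$ and $\mc G$ be as in Lemma \ref{lem:robust}. Put $\iota(u,s)=\log(P_{S|U}(s|u)/\sigma(s))$ and $a_0=\lceil n(E+\delta)\rceil$. For integers $a\ge a_0$, let
\[
B_{u,a}=\{s\in\mc G:a\le\iota(u,s)<a+1\},\qquad A_{u,a}=\{x:V'(B_{u,a}|x)\ge2^{-n\gamma}\}.
\]
Then $\sigma(B_{u,a})\le2^{-a}$, and $B_{u,a}$ is empty for $a>n\log(2|\mc S|)$. The Markov property gives $P_{USX}=2^{\iota}P_UP_{SX}$. So by \eqref{eq:robust},
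\[
\PP[S\in B_{U,a},\ X\in A_{U,a}]\le2^{a+1}\sum_uP_U(u)\,\mu(A_{u,a})\le2^{1-n\delta/4}.
\]
By the definition of $A_{u,a}$,
\[
\PP\big[S\in B_{U,a},\ X\notin A_{U,a},\ P_{S|UX}(S|U,X)\le2^{n\gamma/2}V'(S|X)\big]\le2^{-n\gamma/2}.
\]
By \eqref{eq:markov}, the last condition in this event fails with probability at most $2\zeta/\gamma+o(1)$. Summing over $a$ and adding $\sigma(\mc G^c)$ gives
\[
\PP[\iota(U,S)\ge a_0]\le2\zeta/\gamma+o(1).
\]

We now use soft covering \cite{HV}. Let $U_1,\dots,U_\ell$ be independent copies of $U$, where $\ell=n2^{a_0}$. The variable $P_{S|U}(s|U)\one[\iota(U,s)<a_0]$ has variance at most $2^{a_0}\sigma(s)^2$. Therefore
\[
\EE\Big\|\frac1\ell\sum_kP_{S|U=U_k}-\sigma\Big\|\le2\,\PP[\iota(U,S)\ge a_0]+n^{-1/2}.
\]
By convexity, the mean $\bar d$-distance from $\sigma$ to $\ell^{-1}\sum_kR_{U_k}$ is at most $\zeta+2\zeta/\gamma+o(1)\le\theta$. There are at most $2^{n^d\ell}$ such mixtures, and $n^d\ell\le2^{n(E+3\delta/2)}$ for large $n$.
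\end{proof}

\begin{lemma}
\label{lem:fine}
There is a $\beta=\beta(\delta,V)>0$ with the following property. For every $\alpha>0$, large $n$, $\mu\in\mc M$ and $\sigma=\mu V'$, the set
\[
\{\sigma'V'':\ \sigma'\text{ a law on }\mc S^n,\ D(\sigma'\|\sigma)\le\alpha\beta n/4\}
\]
is covered by at most $2^{2^{n(E+3\delta/2)}}$ balls of $\ell_1$-radius $\alpha$.
\end{lemma}

\begin{proof}
Let $X\sim\mu$, let $\mc G$ be as in Lemma \ref{lem:robust}, and put $v=2^{-n(E+\delta)}$. For functions $f$ supported on $\mc G$, let $\mathsf Af=\EE[f(S)|Y]$. This defines a contraction $\mathsf A:L^2(\mc G,\sigma)\to L^2(\mu V)$.

\textit{1) Small sets.} We show that for some $c_1=c_1(\delta,V)>0$,
\begin{equation}
\label{eq:sse}
\|\mathsf A\one_B\|_2^2\le2^{-4c_1n}\sigma(B)\quad\text{for all }B\subseteq\mc G\text{ with }\sigma(B)\le v .
\end{equation}
Given $X=x$, the pairs $(S_k,Y_k)$ are independent. The one-letter operator $f\mapsto\EE[f(S_k)|Y_k,X=x]=(1-\eta)f(Y_k)+\eta f(x_k)$ preserves constants and means, and multiplies variances by at most $1-\eta$. Choose an orthonormal basis of right singular functions that contains the constant $1$. These functions are bounded by $b$, where $b^{-2}$ is the least positive one-letter entry of $V'$.

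Let $p=V'(B|x)$, and expand $\one_B$ in the product basis. At most $2^{n\varphi(r)}$ basis functions have $rn$ or fewer non-constant factors, and each of their coefficients is at most $b^{rn}p$ in modulus. Hence
\[
\EE\big[\PP[S\in B|Y,X]^2\,\big|\,X=x\big]\le2^{n\varphi(r)}b^{2rn}p^2+(1-\eta)^{rn}p .
\]
Fix $0<r\le1/2$ with $\varphi(r)+2r\log b\le\gamma/2$. If $p<2^{-n\gamma}$, the right side is at most $(2^{-n\gamma/2}+(1-\eta)^{rn})p$. For the other $x$ we bound the left side by $1$ and use \eqref{eq:robust}. Averaging over $x$ and applying Jensen's inequality proves \eqref{eq:sse}.

\textit{2) Few large singular values.} We use the trace argument of \cite{ABS}. The operator $\mathsf T=\mathsf A^*\mathsf A$ is a composition of two conditional expectations and a restriction to $\mc G$. So it preserves positivity and is a contraction on $L^1$ and $L^\infty$. Let $M=(2|\mc S|)^n$, $0\le f\le M$ and $\|f\|_1\le1$. Write
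\[
f=\min\{f,1/v\}+\int_{1/v}^\infty\one[f>a]\,da .
\]
For $a\ge1/v$ we have $\sigma\{f>a\}\le\min\{v,\|f\|_2^2/a^2\}$, and this set is empty for $a\ge M$. By \eqref{eq:sse}, for large $n$,
\[
\|\mathsf Tf\|_2\le\|\mathsf Af\|_2\le v^{-1/2}+2^{-2c_1n}(\ln M)\|f\|_2\le v^{-1/2}+2^{-c_1n}\|f\|_2 .
\]
Let $\tau=\lceil\log(2|\mc S|)/(2c_1)\rceil$. For $s\in\mc G$, the function $f_s=\one_{\{s\}}/\sigma(s)$ satisfies $f_s\le M$, $\|f_s\|_1=1$ and $\|f_s\|_2\le\sqrt M$. Iterating gives $\|\mathsf T^\tau f_s\|_2\le3v^{-1/2}$, and so
\[
\operatorname{tr}\mathsf T^{2\tau}=\sum_{s\in\mc G}\sigma(s)\|\mathsf T^\tau f_s\|_2^2\le9/v .
\]
Put $\beta=\delta/(16\tau)$. The span $\mc H$ of the eigenfunctions of $\mathsf T$ with eigenvalue at least $2^{-2\beta n}$ has dimension at most $9\cdot2^{n(E+5\delta/4)}$.

\textit{3) The cover.} Given $\sigma'$, let $f=\sigma'/\sigma$ on the part of $\mc G$ where this ratio is at most $2^{\beta n}$, and let $f=0$ elsewhere. By \eqref{eq:markov}, for large $n$,
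\[
\|\sigma'-f\sigma\|\le\frac\alpha4+\frac1{\beta n}+2^{\beta n}\sigma(\mc G^c)\le\frac\alpha2 .
\]
The measure $(f\sigma)V''$ has density $\mathsf Af$ with respect to $\mu V$, and $\|f\|_2^2\le2^{\beta n}$. Projecting $f$ onto $\mc H$ changes $\mathsf Af$ by at most $2^{-\beta n/2}\le\alpha/4$ in $L^2$, hence also in $L^1$. Finally, the ball of radius $2^{\beta n/2}$ in $\mc H$ has an $(\alpha/4)$-net whose size has logarithm $O(n\dim\mc H)\le2^{n(E+3\delta/2)}$. The images of its points under $\mathsf A$ are the densities of the required centers.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim}]
Choose $0<\theta\le1/4$ with $\varphi(2\theta)\le\alpha\beta/4$, and take the closed balls of Lemma \ref{lem:coarse}. The laws $\mu V'$ with $\mu\in\mc M$ that lie in one ball form a convex compact set. If it is non-empty, let $\sigma$ be its element of largest entropy. For every element $\sigma'$, the Pythagorean inequality for information projections and Fano's inequality give
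\[
D(\sigma'\|\sigma)\le H(\sigma)-H(\sigma')\le n\varphi(2\theta)\le\alpha\beta n/4 .
\]
Thus Lemma \ref{lem:fine} applies to each ball. In total we need at most $2^{2\cdot2^{n(E+3\delta/2)}}\le2^{2^{n(E+2\delta)}}$ balls of $\ell_1$-radius $\alpha$.
\end{proof}

\section{Proof of Theorem \ref{thm:iid}}
\label{sec:iid}

\subsection{The Lower Bound}

Let $0<R<R'<l(\epsilon)$. By the definition of $l$, there is an $\epsilon'\in(0,\epsilon)$ with $l(\epsilon')>R'$. Theorem \ref{thm:VH} gives transmission codes with at least $2^{nR'}$ codewords and maximal error probability at most $\epsilon'$.

Select each codeword independently with probability $p=2^{-n(R'-R)/2}$. Call a selected codeword good if it is decoded as another selected codeword with probability at most $2p$. By Markov's inequality, the expected number of good codewords is at least $p2^{nR'}/2\ge2^{nR}$. Fix a selection with that many good codewords, keep only those, and treat every other decoder output as an erasure. For each message, an erasure now has probability at most $\epsilon'$, and an undetected error has probability at most $2p$.

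Let $0<R_0<R$ and $0\le H<H'<\Gamma(R_0)$. For the variables of Theorem \ref{thm:AC} at rate $R_0$, let $\pi$ be the total probability of the values $k$ with $\PP[K=k]>2^{-nH'}$. Then $H(K)\le1+\pi nH'+(1-\pi)\log|\mc K|$, so $\pi\to0$. Replacing these values by $\bot$ gives $(n,H',o(1))$ protocols. By Theorem \ref{thm:main}(a), a noiseless link of rate $R$ has $(n,H,o(1),o(1))$ ID codes.

Send the link message of such a code with the transmission code above. After an erasure Bob accepts with probability $\lambda_2/\epsilon$, and otherwise he applies his test to the decoded message. The error probabilities are at most $\epsilon'\lambda_1/\epsilon+o(1)\le\lambda_1$ and $\epsilon'\lambda_2/\epsilon+o(1)\le\lambda_2$. The lower bound follows from the continuity of $\Gamma$.

\subsection{The Upper Bound}

Let $0\le H<C_{ID}(\lambda_1,\lambda_2)$. By Theorem \ref{thm:main}(b), there are $\delta_n\to0$ such that $W_n^{+\delta_n}$ has an $(n,H,\epsilon+\delta_n)$ protocol for all large $n$. Let $\boldsymbol T$ be the sequence of their inputs to $W_n$, and let $R>u(\epsilon)$. Then $F_{\boldsymbol T}(R)>\epsilon$. Hence, for some $\kappa>0$ and infinitely many $n$, the event
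\[
\mc E=\{K=L\ne\bot,\ W(Z|T)\le2^{nR}P_Z(Z)\}
\]
has probability at least $2\kappa$. We consider only these $n$. With $m$ ranging over the link messages, define
\[
q(k|y)=2^{-n\delta_n}\sum_{m,z}P_Z(z)\,\one[\Psi(y,z,m)=k].
\]
Then $\sum_kq(k|y)\le1$ and $\PP[\mc E|x,y]\le2^{n(R+\delta_n)}q(\Phi(x)|y)$. So the set of $(x,y)$ with $\Phi(x)\ne\bot$ and $q(\Phi(x)|y)\ge\kappa2^{-n(R+\delta_n)}$ has probability at least $\kappa$.

We change the measure as in \cite{TW}. Let $(\tilde X^n,\tilde Y^n)$ be the source conditioned on this set, and let $\tilde K=\Phi(\tilde X^n)$. Then
\begin{equation}
\label{eq:tilde}
H(\tilde K)\ge nH-o(n),\qquad H(\tilde K|\tilde Y^n)\le nR+o(n),\qquad D(P_{\tilde X^n\tilde Y^n}\|P_{XY}^n)\le\log\frac1\kappa .
\end{equation}
Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. By the last bound, the law of $(\tilde X_J,\tilde Y_J)$ tends to $P_{XY}$, and
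\[
H(\tilde X^n,\tilde Y^n)=-n\,\EE[\log P_{XY}(\tilde X_J,\tilde Y_J)]-O(1)=nH(X,Y)+o(n).
\]
In the same way, $H(\tilde X^n)=nH(X)+o(n)$ and $H(\tilde Y^n)=nH(Y)+o(n)$. Put $U=(\tilde K,\tilde X_1^{J-1},\tilde Y_{J+1}^n,J)$. Telescoping $H(\tilde X_1^k,\tilde Y_{k+1}^n|\tilde K)$ over $k$ gives
\[
H(\tilde X^n|\tilde K)-H(\tilde Y^n|\tilde K)=n\big[H(\tilde X_J|U)-H(\tilde Y_J|U)\big].
\]
Since $\tilde K$ is a function of $\tilde X^n$, we obtain from \eqref{eq:tilde}
\begin{align*}
I(U;\tilde X_J)&\ge\tfrac1nI(\tilde K;\tilde X^n)\ge H-o(1),\\
I(U;\tilde X_J)-I(U;\tilde Y_J)&=\tfrac1nH(\tilde K|\tilde Y^n)+o(1)\le R+o(1),\\
I(U;\tilde Y_J|\tilde X_J)&\le H(\tilde Y_J|\tilde X_J)-\tfrac1nH(\tilde Y^n|\tilde X^n)=o(1).
\end{align*}
By the support lemma \cite{CK}, we may reduce the alphabet of $U$ to $|\mc X||\mc Y|+2$ letters without changing the left sides or the law of $(\tilde X_J,\tilde Y_J)$. A convergent subsequence of the joint laws shows that $H\le\Gamma(R)$. Letting $R\downarrow u(\epsilon)$ proves the upper bound. The last assertion of the theorem follows from Theorem \ref{thm:VH}.

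\section{Conclusion}
\label{sec:concl}

When Bob observes Alice's finite-alphabet source through memoryless noise, generating UCR and hashing is an asymptotically optimal way to identify over any finite-alphabet channel, up to a link of vanishing rate. The two ID error probabilities enter only through their sum. For i.i.d.\ sources, the $\epsilon$-UCR capacity is itself the ID capacity whenever $l(\epsilon)=u(\epsilon)>0$ and both error probabilities are positive. We have not determined when the additional link can be removed for general sources. In view of Remark \ref{rem}, it also remains to characterize the observation channels with memory for which the equivalence holds.

\appendix[Auxiliary Lemmas]

\begin{lemma}
\label{lem:decomp}
For every finite set $\mc S$ and every $\zeta>0$, there are a constant $d$ and, for each $n\ge2$, a family $\mc R_n$ of at most $2^{n^d}$ laws on $\mc S^n$ with the following property. Let $X$ be finite-valued, and let the letters of $S\in\mc S^n$ be conditionally independent given $X$. Then there are a finite-valued $U$ with $U-S-X$ and laws $R_u\in\mc R_n$ such that
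\[
\EE[\bar d(P_{S|U},R_U)]\le\zeta,\qquad I(U;S|X)\le\zeta n .
\]
\end{lemma}

We prove this on the flat torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, which has diameter $\sqrt n/2$. The symbols introduced below are local to the appendix. Write $|g-g'|$ for the distance and $\wa_1,\wa_2$ for the Wasserstein distances. For a density $\rho$, let $h(\rho)=-\int\rho\ln\rho\le0$ and $\FI(\rho)=\int|\nabla\rho|^2/\rho$. For a law without a density, $h=-\infty$. We use four standard facts.

\begin{enumerate}
\item[(F1)] If $B$ is a standard Brownian motion independent of $G$, then $\frac{d}{dt}h(G+B_t)=\frac12\FI(G+B_t)$ for $t>0$. Moreover, $\FI(G+B_t)$ is non-increasing and at most $n/t$ \cite{BGL}.
\item[(F2)] For a smooth positive density $\rho$ and any law $\rho'$, we have $h(\rho')\le h(\rho)+\wa_2(\rho,\rho')\sqrt{\FI(\rho)}$. This is the HWI inequality of Otto and Villani \cite[Ch.~20]{villani}.
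\item[(F3)] If $\rho$ is a product of densities on the circle with values in $[1/b,b]$, then $\int\rho'\ln(\rho'/\rho)\le C_b\int\rho'|\nabla\ln(\rho'/\rho)|^2$ for all smooth positive densities $\rho'$. The constant $C_b$ does not depend on $n$ \cite[Ch.~5]{BGL}.
\item[(F4)] For a Lipschitz function $\psi$, let $\mathsf Q_s\psi(g)=\inf_{g'}[\psi(g')+|g-g'|^2/(2s)]$ and $\mathsf Q_0\psi=\psi$. This is Lipschitz in $(s,g)$ and satisfies $\partial_s\mathsf Q_s\psi=-\frac12|\nabla\mathsf Q_s\psi|^2$ almost everywhere. Also, $\nabla^2\mathsf Q_s\psi\le1/s$ in the sense of distributions \cite[Sec.~3.3]{evans}.
\end{enumerate}

Call a law on $\mathbb T^n$ \emph{$m$-simple} if it is the law of $F(\xi)\bmod1$, where $\xi$ is standard Gaussian in $\mathbb R^{mn}$ and $F:\mathbb R^{mn}\to\mathbb R^n$ is $m$-Lipschitz.

\begin{lemma}
\label{lem:net}
For all $m$ and $\omega>0$ there is a $d$ such that, for $n\ge2$, the $m$-simple laws are covered by at most $2^{n^d}$ balls of $\wa_1$-radius $\omega\sqrt n$.
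\end{lemma}

\begin{proof}
We may assume that $\EE[F(\xi)]\in[0,1]^n$. The Hermite components $F_k$ of $F$ satisfy
\[
\sum_kk\,\EE|F_k(\xi)|^2=\EE\|\nabla F(\xi)\|_{HS}^2\le m^2n .
\]
Truncation at degree $k_0=\lceil4m^2/\omega^2\rceil$ therefore costs at most $\omega\sqrt n/2$ in $L^2$. The truncated map lies in a ball of radius $\sqrt{(1+m^2)n}$ in a Euclidean space of dimension at most $n(mn+1)^{k_0}$. This ball has an $(\omega\sqrt n/2)$-net whose size has logarithm at most a constant times the dimension.
\end{proof}

\begin{lemma}
\label{lem:fisher}
For all $J_0,\omega>0$ there is an $m$, independent of $n$, with the following property. For every smooth positive density $\rho$ on $\mathbb T^n$ with $\FI(\rho)\le J_0n$, there is a finite mixture $\rho'=\sum_up_u\rho_u$ of smooth positive densities such that
\[
\sum_up_u\FI(\rho_u)\le\FI(\rho)+\omega n,\qquad\wa_1(\rho',\rho)\le\omega\sqrt n,
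\]
and each $\rho_u$ is within $\wa_1$-distance $\omega\sqrt n$ of an $m$-simple law.
\end{lemma}

\begin{proof}
Let $\mc D_m$ be the set of smooth positive densities within $\wa_1$-distance $\omega\sqrt n$ of an $m$-simple law, and let $a=(J_0+\omega)/\omega$. We will find an $m$ such that for every $a\sqrt n$-Lipschitz function $f$ there is a $q\in\mc D_m$ with
\begin{equation}
\label{eq:dual}
\FI(q)+\int fq\le\FI(\rho)+\int f\rho+\frac{\omega n}2 .
\end{equation}
This suffices. The functions $f$ with $f(0)=0$ form a convex compact set, so the minimax theorem \cite{sion} and Kantorovich--Rubinstein duality give a finite mixture of elements of $\mc D_m$ with
\[
\sum_up_u\FI(\rho_u)+a\sqrt n\,\wa_1(\rho',\rho)\le\FI(\rho)+\omega n .
\]
Both terms on the left are non-negative, which yields both assertions.

Let $0<\kappa\le1/2$. The constants in $O(\cdot)$ below depend only on $J_0$ and $\omega$. Replacing $f$ by $\sup_{g'}[f(g')-|g-g'|^2/(2\kappa)]$ changes it by at most $\kappa a^2n/2$ and preserves the Lipschitz bound. After adding a constant, we may thus assume that $\nabla^2f\ge-1/\kappa$ and $0\le f\le an/2$, at a cost of $O(\kappa n)$ in \eqref{eq:dual}.

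\textit{1) A density with a one-sided Hessian bound.} By (F2), every law $\pi$ satisfies
\[
\frac{\wa_2(\rho,\pi)^2}{2\kappa}-h(\pi)\ge-h(\rho)-\frac\kappa2\FI(\rho).
\]
By Kantorovich duality, the left side is the supremum over Lipschitz $\psi$ of
\[
\int\rho\,\mathsf Q_\kappa\psi-\int\psi\,d\pi-h(\pi).
\]
This expression is concave and continuous in $\psi$. It is convex and lower semicontinuous in $\pi$, which ranges over a weakly compact convex set. Sion's theorem, applied to its arctangent, lets us exchange infimum and supremum. As $\sup_\pi[\int\psi\,d\pi+h(\pi)]=\ln\int e^\psi$, there is a Lipschitz $\psi$ with
\begin{equation}
\label{eq:psi}
h(\rho)+\int\rho\,\mathsf Q_\kappa\psi\ge\ln\int e^\psi-\frac\kappa2\FI(\rho)-\kappa^2n .
\end{equation}
Put $\psi_s=\mathsf Q_s\psi-sf/2$, $z(s)=\ln\int e^{\psi_s}$ and $\pi_s=e^{\psi_s-z(s)}$. We differentiate along this flow, as in \cite{BoGL}. By (F4), $z$ is Lipschitz and
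\[
-2z'(s)=\int\big(|\nabla\mathsf Q_s\psi|^2+f\big)\pi_s\ge0\quad\text{for almost every }s .
\]
Since $z(\kappa)\ge h(\rho)+\int\rho\,\psi_\kappa$, inequality \eqref{eq:psi} gives
\[
2\big(z(0)-z(\kappa)\big)\le\kappa\Big[\FI(\rho)+\int f\rho+2\kappa n\Big].
\]
So for some $s\in[\kappa^2,\kappa]$ at which the formula for $z'$ holds, $-2z'(s)$ is at most the bracket divided by $1-\kappa$. The bracket is $O(n)$, and $|\nabla\psi_s-\nabla\mathsf Q_s\psi|\le\kappa a\sqrt n/2$. Hence
\[
\int\big(|\nabla\psi_s|^2+f\big)\pi_s\le\FI(\rho)+\int f\rho+O(\kappa n).
\]
Moreover, $\nabla^2\psi_s\le L_0:=\kappa^{-2}+1$. Mollifications of $\psi_s$ keep this bound and converge uniformly, and their gradients converge boundedly almost everywhere. We obtain a smooth $\chi$ with $\nabla^2\chi\le L_0$ such that the density $\pi\propto e^\chi$ satisfies
\begin{equation}
\label{eq:pi}
\FI(\pi)+\int f\pi\le\FI(\rho)+\int f\rho+O(\kappa n).
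\end{equation}
On each circle in the $k$-th coordinate direction, $\partial_k\chi$ has a zero and its derivative is at most $L_0$. Thus $|\partial_k\chi|\le L_0$ and $|\nabla\chi|\le L_0\sqrt n$.

\textit{2) Langevin dynamics.} The diffusion $d\Xi_t=\nabla\chi(\Xi_t)\,dt+\sqrt2\,dB_t$ has stationary density $\pi$. Let $q_t^g$ be its density at time $t>0$ when started from $g$. It is smooth and positive. Put $e(t)=\int h(q_t^g)\pi(g)\,dg\le0$. The Fokker--Planck equation gives $\frac d{dt}h(q_t^g)=\FI(q_t^g)+\int q_t^g\Delta\chi$. By stationarity and $\int\pi\Delta\chi=-\FI(\pi)$,
\[
e'(t)=\int\FI(q_t^g)\pi(g)\,dg-\FI(\pi).
\]
By Girsanov's theorem, the relative entropy of $q_1^g$ with respect to the law of $g+\sqrt2B_1$ is at most $L_0^2n/4$ nats. The logarithm of the density of that law is at most $n$. Hence $e(1)\ge-(L_0^2+1)n$.

With $\tau=1+(L_0^2+1)/\kappa$, there is therefore a $t\in[1,\tau]$ with $e'(t)\le\kappa n$. By averaging over $g\sim\pi$, some $q=q_t^g$ satisfies
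\[
\FI(q)+\int fq\le\FI(\pi)+\int f\pi+\kappa n .
\]
In view of \eqref{eq:pi}, we can fix $\kappa=\kappa(J_0,\omega)$ so that \eqref{eq:dual} holds. This also fixes $L_0$ and $\tau$.

\textit{3) The density $q$ is nearly simple.} Lift the dynamics to $\mathbb R^n$. For a continuous path $w$, let $\Xi^w$ solve $\Xi_s=g+\int_0^s\nabla\chi(\Xi_r)\,dr+w_s$. Let $w=\sqrt2B$, and let $w'$ be its piecewise linear interpolation on $k$ equal subintervals of $[0,t]$. The increments of $w'$ are $\sqrt{2t/k}\,\xi_j$, where $\xi=(\xi_1,\dots,\xi_k)$ is standard Gaussian in $\mathbb R^{kn}$. The Hessian bound gives
\[
\langle\nabla\chi(x)-\nabla\chi(x'),x-x'\rangle\le L_0|x-x'|^2 .
\]
By Gronwall's lemma, changing $\xi$ to $\tilde\xi$ moves $\Xi_t^{w'}$ by at most
\[
e^{L_0t}\sqrt{2t/k}\,\sum_j|\xi_j-\tilde\xi_j|\le e^{L_0\tau}\sqrt{2\tau}\,|\xi-\tilde\xi| .
\]
Next, the path $v=\Xi^w-\Xi^{w'}-(w-w')$ is differentiable, starts at $0$, and satisfies
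\[
\frac d{ds}|v_s|^2\le4L_0|v_s|^2+4L_0|w_s-w'_s|^2+4L_0\sqrt n\,|w_s-w'_s| .
\]
Since $\EE|w_s-w_s'|^2\le n\tau/k$, Gronwall's lemma gives $\EE|\Xi_t^w-\Xi_t^{w'}|^2\le C(L_0,\tau)\,n/\sqrt k$. Choose $k$ so that this is at most $\omega^2n$. Then $q\in\mc D_m$ for every integer $m\ge\max\{k,e^{L_0\tau}\sqrt{2\tau}\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decomp}]
We choose a small $t_0>0$, then a large integer $k$, and then a small $\omega>0$. All three depend only on $\zeta$ and $|\mc S|$. Place the letters of $\mc S$ at equally spaced points of the circle, and let $[g]\in\mc S^n$ be the letterwise nearest point to $g\in\mathbb T^n$. Then
\begin{equation}
\label{eq:round}
d_H([g],s)\le4|\mc S|^2|g-s|^2\qquad(s\in\mc S^n).
\end{equation}
Take $m$ from Lemma \ref{lem:fisher} with $J_0=1/t_0$. Let $\mc R_n$ consist of the images under $[\,\cdot\,]$ of the centers in Lemma \ref{lem:net}.

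Let $G_s=S+B_s\bmod1$, where $B$ is independent of $(X,S)$, and put $r=t_0/k$. By (F1) and the pigeonhole principle, there are $t$ and $t'=t+r$ in $[t_0,2t_0]$ with
\begin{equation}
\label{eq:flat}
\FI(G_t)-\FI(G_{t'})\le\frac n{kt_0}.
\end{equation}
Apply Lemma \ref{lem:fisher} to the law of $G_t$. Using fresh randomness, generate $G'\sim\rho'$ from $G_t$ by a $\wa_1$-optimal coupling, and then the mixture label $U$ from $G'$. Then $U-G'-G_t-(X,S,B)$, and in particular $U-S-X$. The diameter bound gives $\EE|G'-G_t|^2\le\omega n$.

\textit{1) Approximation.} Each $\rho_u$ is within $\wa_1$-distance $2\omega\sqrt n$ of a center. Let $R_u\in\mc R_n$ be the image of that center. Given $U$, couple a sample $\hat G$ of the center with $G'$ so that $\EE|\hat G-G'|^2\le\omega n$. Then $\EE|\hat G-S|^2\le6(\omega+t_0)n$, and \eqref{eq:round} yields
\begin{equation}
\label{eq:approx}
\EE[\bar d(P_{S|U},R_U)]\le24|\mc S|^2(\omega+t_0).
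\end{equation}

\textit{2) The label survives additional noise.} From here on we measure information in nats. Let $G''=G'+B_{t'}-B_t$. By (F1) and (F2), applied conditionally on $U$ in the second line,
\begin{align*}
h(G')&\le h(G_t)+n\sqrt{\omega/t_0},& h(G_t)&\le h(G_{t'})-\tfrac r2\FI(G_{t'}),\\
h(G_{t'}|U)&\le h(G''|U)+n\sqrt{\omega/r},& h(G''|U)&\le h(G'|U)+\tfrac r2\big(\FI(G_t)+\omega n\big).
\end{align*}
Also, $I(U;G_t)\le I(U;G')=h(G')-h(G'|U)$. Together with \eqref{eq:flat}, this gives
\begin{equation}
\label{eq:slow}
I(U;G_t)-I(U;G_{t'})\le\frac r2\Big(\frac n{kt_0}+\omega n\Big)+2n\sqrt{\omega/r}\le\frac{rn}{kt_0},
\end{equation}
once $\omega$ is small enough in terms of $t_0$ and $k$.

\textit{3) Conditioning on $X$.} Since $U-G_t-(X,G_{t'})$,
\[
I(U;G_t|X)-I(U;G_{t'}|X)=I(U;G_t|X,G_{t'})\le I(U;G_t,X|G_{t'})=I(U;G_t)-I(U;G_{t'}).
\]
For $s\in[t_0,2t_0]$, the law of $G_s$ given $X$ is a product of densities with values in $[1/b,b]$, where $b=b(t_0)$. The difference $\FI(G_s|U,X)-\FI(G_s|X)$ of averaged Fisher informations is the mean relative Fisher information of $P_{G_s|UX}$ with respect to $P_{G_s|X}$. So for $t<s\le t'$, (F1) and (F3) give
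\[
-\frac d{ds}I(U;G_s|X)=\frac{\FI(G_s|U,X)-\FI(G_s|X)}2\ge\frac{I(U;G_s|X)}{2C_b}\ge\frac{I(U;G_{t'}|X)}{2C_b}.
\]
Integrating and using \eqref{eq:slow}, we get $I(U;G_{t'}|X)\le2C_bn/(kt_0)$.

By \eqref{eq:round}, $[G_{t'}]$ and $S$ differ in an expected fraction of at most $8|\mc S|^2t_0$ of the letters. With $\varphi$ as in Section \ref{sec:cover}, Fano's inequality gives
\[
I(U;S|X)\le H(S|G_{t'})+I(U;G_{t'}|X)\le n\varphi(8|\mc S|^2t_0)+\frac{2C_bn}{kt_0}.
\]
Choosing $t_0$, $k$ and $\omega$ in this order makes the right side at most $\zeta n\ln2$, and the right side of \eqref{eq:approx} at most $\zeta$.
\end{proof}

\end{document}
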